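# A short proof of the Di Summa–Wolsey theorem on lot-sizing with a stock upper bound and fixed charge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Summa and Wolsey proved that, for single-item constant-capacity discrete lot-sizing with a variable upper bound on the initial stock, the convex hull of solutions is the intersection of the convex hulls of a mixing relaxation and a knapsack relaxation. We give a short, self-contained proof. A point of the intersection is decomposed into feasible plans by first balancing their initial stocks and then, in each period, assigning production to the plans with the least stock. The same decomposition, together with a rounding argument, gives their description of the convex hull by linear inequalities.

**Keywords:** mixed integer programming, discrete lot-sizing, mixing sets, convex hull proofs.

## 1 Introduction

Intersecting the convex hulls of two relaxations of a mixed-integer set does not usually give the convex hull of the set. The main theorem of Di Summa and Wolsey [4, Theorem 13] says that it does for the discrete lot-sizing set $X$ with a variable upper bound on the initial stock:
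$$\operatorname{conv}(X)=\operatorname{conv}(M)\cap\operatorname{conv}(K).$$
Here $M$ is a mixing relaxation and $K$ is a knapsack relaxation. We prove this identity by writing each point of the right-hand side as an average of feasible plans. There are three steps:

(i) membership in $\operatorname{conv}(M)$ supplies initial stocks for the plans, and an exchange brings those that pay the fixed charge within one unit of each other;

(ii) in each period, the prescribed production goes to the plans with the least stock;

(iii) if some plan ran short, the plans that do not pay the fixed charge would have had priority in every period up to then, and an inequality valid for $\operatorname{conv}(K)$ would be violated.

The only earlier proof known to us is the one in [4]. It combines an extended formulation for a bounded mixing set with Balas' theorem on unions of polyhedra [1], and then projects. The projection requires a classification of the directed cycles of one network and of the acyclic flows of another, with a series of dominance arguments completed in an appendix. The proof below uses no extended formulation, duality or total unimodularity. It also needs no description of $\operatorname{conv}(M)$, of $\operatorname{conv}(K)$ or of the hull of the ordinary mixing set.

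Mixing inequalities go back to Pochet and Wolsey [8] and Günlük and Pochet [5]. Miller and Wolsey [6] gave tight formulations for mixing sets that apply to discrete lot-sizing without the variable upper bound.

The devices we use are familiar from other settings. The exchange in (i) is the usual argument of minimizing a sum of squares. The rule in (ii) is the least-laxity-first rule of scheduling, closely related to Ryser's construction of 0-1 matrices with given line sums [9]. Nayyar et al. [7] use it for a continuum of loads. Proving a hull description by constructing a random solution with a given mean is the approach of Bertsimas, Teo and Vohra [3] and of Zuckerberg [11], and Bärmann and Schneider [2] apply a greedy version to uncapacitated lot-sizing. Our contribution is the argument that (i) and (ii) together produce feasible plans.

In §2 we define the three sets and establish one property of each relaxation. The theorem is proved in §3. In §4, which is not needed for that proof, we recover the explicit inequalities of [4]. Some remarks follow in §5.

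## 2 The discrete lot-sizing set and two relaxations

There are $n$ periods, and in each one either nothing or one unit is produced. Let $z_t$ and $b_t$ be the total production and the total demand in periods $1,\dots,t$. The initial stock $s$ is at most $u$, and it can be positive only if a fixed charge is paid, which is indicated by $w=1$. Throughout, $z_0=b_0=0$ and $y_t$ stands for $z_t-z_{t-1}$. The set $X$ consists of the points $(s,z,w)$ satisfying
$$s+z_t\ge b_t,\qquad 1\le t\le n, \tag{1}$$
$$0\le s\le uw,\qquad w\in\{0,1\}, \tag{2}$$
$$0\le y_t\le 1,\quad z_t\in\mathbb Z,\qquad 1\le t\le n. \tag{3}$$
We allow any $b\in\mathbb R^n$ and any real $u\ge0$. This includes the setting of [4], where $0\le b_t-b_{t-1}\le1$.

### 2.1 The mixing relaxation

The set $M$ is defined by (1), (2) and $z\in\mathbb Z^n_+$.

We write convex combinations as expectations. A *stock distribution* for a point $(\bar s,\bar z,\bar w)$ is a finite set $\Omega$ of *scenarios*, each of positive probability, with functions $\sigma:\Omega\to\mathbb R$ and $W:\Omega\to\{0,1\}$ such that
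$$0\le\sigma\le uW,\qquad \mathbb E\,\sigma=\bar s,\qquad \mathbb E\,W=\bar w,\qquad \mathbb E\lceil b_t-\sigma\rceil\le\bar z_t\quad(1\le t\le n). \tag{4}$$
The scenarios form two *classes*, $\Omega_0=\{W=0\}$ and $\Omega_1=\{W=1\}$. Note that $\sigma=0$ on $\Omega_0$. The distribution is *balanced* if any two values of $\sigma$ on $\Omega_1$ differ by at most 1.

**Lemma 1** *Every point of $\operatorname{conv}(M)$ has a balanced stock distribution.*

*Proof.* Write the point as a convex combination of finitely many points $(s^j,z^j,w^j)\in M$. Since $z^j_t\ge\lceil b_t-s^j\rceil$, the pairs $(\sigma,W)=(s^j,w^j)$, taken with the same weights, satisfy (4).

Let $F$ be the finite set of numbers in $[0,u]$ that differ from some $s^j$ by an integer. The probability vectors on $\{(0,0)\}\cup(F\times\{1\})$ that satisfy (4) then form a nonempty polytope. Choose one that minimizes $\mathbb E\,\sigma^2$, and let $\Omega$ be its support.

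Suppose that $(a,1),(a',1)\in\Omega$ with $a'>a+1$. Then $a+1$ and $a'-1$ belong to $F$. Move a small probability $\varepsilon>0$ from $(a,1)$ to $(a+1,1)$, and the same amount from $(a',1)$ to $(a'-1,1)$. No expectation in (4) changes, but $\mathbb E\,\sigma^2$ decreases by $2\varepsilon(a'-a-1)>0$, a contradiction. ∎

### 2.2 The knapsack relaxation

The set $K$ is defined by (3), $w\in\{0,1\}$ and $uw+z_t\ge b_t$ for $1\le t\le n$. When $K$ is viewed in the space of the variables $(s,z,w)$, the variable $s$ is free.

**Lemma 2** *Every point of $\operatorname{conv}(K)$ satisfies*
$$0\le y_t\le1\quad\text{and}\quad\sum_{i=1}^t\min\{y_i,\,1-w\}\ge(1-w)\lceil b_t\rceil,\qquad 1\le t\le n. \tag{5}$$

*Proof.* On $K$, the last inequality reads $z_t\ge\lceil b_t\rceil$ if $w=0$, and $0\ge0$ if $w=1$. So (5) holds on $K$. The sum is a concave function of $(z,w)$, so (5) defines a convex set. ∎

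## 3 The convex hull of the discrete lot-sizing set

### 3.1 Assigning production

Let $(\bar s,\bar z,\bar w)$ satisfy (5) and have a balanced stock distribution. We give each scenario a cumulative production plan $Z_0=0,Z_1,\dots,Z_n$, and we call $L_t=\sigma+Z_t$ its *level* at time $t$.

For $t=1,\dots,n$ in turn, list the scenarios in nondecreasing order of $L_{t-1}$. Those in an initial segment of total probability $\bar y_t$ *produce*, that is, $Z_t=Z_{t-1}+1$. The others are *idle*, that is, $Z_t=Z_{t-1}$. If the segment ends inside a scenario, we first split that scenario into two copies with the same past and divide its probability between them. Splitting affects neither (4) nor balance. By construction, $Z$ satisfies (3) in every scenario, and $\mathbb E\,Z=\bar z$.

**Lemma 3** *Let $p$ and $q$ be scenarios.*

*(a) If $L_{t-1}(q)\le L_{t-1}(p)+1$, then $L_t(q)\le L_t(p)+1$.*

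*(b) If $p$ and $q$ are in the same class, their levels differ by at most 1 at all times.*

*Proof.* The difference $L(q)-L(p)$ increases only when $q$ produces and $p$ is idle. In that case it was at most 0, and it increases by 1. This proves (a). Statement (b) holds at time 0 by balance, and afterwards by (a). ∎

### 3.2 Feasibility of the plans

**Proposition 4** *If $(\bar s,\bar z,\bar w)$ satisfies (5) and has a balanced stock distribution, then it belongs to $\operatorname{conv}(X)$.*

*Proof.* The point is the expectation of $(\sigma,Z,W)$, which satisfies (2) and (3) in every scenario. It remains to prove (1). Suppose that $L_t(p)<b_t$ for some scenario $p$ and period $t$.

Then $Z_t<\lceil b_t-\sigma\rceil$ at $p$. Since $\mathbb E\,Z_t\ge\mathbb E\lceil b_t-\sigma\rceil$ by (4), there is a scenario $q$ at which $Z_t\ge\lceil b_t-\sigma\rceil+1$. Thus $L_t(q)\ge b_t+1>L_t(p)+1$, and Lemma 3(a) gives
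$$L_i(q)>L_i(p)+1,\qquad 0\le i\le t. \tag{6}$$
In particular $\sigma(q)>0$, so $q\in\Omega_1$. By Lemma 3(b), $p\in\Omega_0$.

We claim that *in each period $i\le t$, either all of $\Omega_0$ produces or all of $\Omega_1$ is idle.* Otherwise, let $p'\in\Omega_0$ be idle and let $q'\in\Omega_1$ produce in period $i$. By the assignment rule, there is a number $\lambda$ such that $L_{i-1}\le\lambda$ for every producing scenario and $L_{i-1}\ge\lambda$ for every idle one. Using Lemma 3(b), we find:

- $L_i(p)\ge\lambda$. This is clear if $p$ is idle. Otherwise $L_i(p)=L_{i-1}(p)+1\ge L_{i-1}(p')\ge\lambda$.
- $L_i(q)\le\lambda+1$. This is clear if $q$ produces. Otherwise $L_i(q)=L_{i-1}(q)\le L_{i-1}(q')+1\le\lambda+1$.

These two bounds contradict (6), which proves the claim.

By the claim, the scenarios of $\Omega_0$ that produce in a period $i\le t$ have total probability either $1-\bar w$ or $\bar y_i$. Summing over $i$ and using (5),
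$$\mathbb E\big[(1-W)Z_t\big]\ \ge\ \sum_{i=1}^t\min\{\bar y_i,\,1-\bar w\}\ \ge\ (1-\bar w)\lceil b_t\rceil .$$
So the average of $Z_t$ over $\Omega_0$ is at least $\lceil b_t\rceil$. However, $Z_t=L_t$ on $\Omega_0$. Hence $Z_t(p)\le\lceil b_t\rceil-1$ and, by Lemma 3(b), $Z_t\le\lceil b_t\rceil$ throughout $\Omega_0$. The average is therefore less than $\lceil b_t\rceil$, a contradiction. ∎

The theorem of Di Summa and Wolsey follows.

**Theorem 5** *For all $b\in\mathbb R^n$ and $u\ge0$,* $\operatorname{conv}(X)=\operatorname{conv}(M)\cap\operatorname{conv}(K)$.

*Proof.* Since $X\subseteq M\cap K$, the left-hand side is contained in the right-hand side. By Lemmas 1 and 2, Proposition 4 applies to every point of the right-hand side. ∎

## 4 Linear inequalities in the original space

The proof in [4] also produces an explicit description of $\operatorname{conv}(X)$. We now derive this description from Proposition 4.

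For $0\le t\le n$, put $f_t=b_t-\lceil b_t\rceil+1\in(0,1]$ and $\delta_t=\lceil b_t\rceil-z_t$. The mixing inequalities of [4] are
$$s\ge\sum_{i=1}^k(f_{t_i}-f_{t_{i+1}})\,\delta_{t_i}, \tag{7}$$
$$s\ge\sum_{i=1}^k(f_{t_i}-f_{t_{i+1}})\,\delta_{t_i}+(1-f_{t_1})(\delta_{t_k}-w). \tag{8}$$
Here $k\ge1$, the indices $t_1,\dots,t_k\in\{1,\dots,n\}$ satisfy $f_{t_1}>\dots>f_{t_k}$, and $f_{t_{k+1}}$ is read as 0. We handle all of them through the single condition
$$s\ge\int_0^1H(x)\,dx,\qquad H(x)=\max_{0\le t\le n}\big\{(1-w)\lceil b_t\rceil+w\lceil b_t-x\rceil-z_t\big\}. \tag{9}$$

**Lemma 6** *Condition (9) implies all the inequalities (7)–(8). The converse holds if $s\ge0$ and $w>0$.*

*Proof.* For $x\in[0,1)$, term $t$ of the maximum equals $\delta_t$ if $x<f_t$, and $\delta_t-w$ otherwise. Term 0 equals 0. Bound $H$ from below by term $t_i$ on $[f_{t_{i+1}},f_{t_i})$, and by term 0 or term $t_k$ on $[f_{t_1},1)$. Integration gives (7) or (8), respectively.

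For the converse, let $\Delta=\max_{0\le t\le n}\delta_t\ge0$ and $c=\max\{0,\Delta-w\}$. On $[0,1)$,
$$H(x)=\max\big(\{c\}\cup\{\delta_t: f_t>x\}\big).$$
This is a nonincreasing step function with $H(0)=\Delta$. If $\Delta=0$, then (9) reads $s\ge0$. Otherwise $\Delta>c$. For each value of $H$ above $c$, choose an index $t$ with $\delta_t$ equal to that value and $f_t$ as large as possible. Order these indices so that $f_{t_1}>\dots>f_{t_k}$. Then $H=\delta_{t_i}$ on $[f_{t_{i+1}},f_{t_i})$, $H=c$ on $[f_{t_1},1)$, and $\delta_{t_k}=\Delta$. So (9) coincides with (7) if $c=0$, and with (8) if $c>0$. ∎

The next proof rounds a vector $v$ to $\lfloor v+\theta\rfloor$ with one common shift $\theta$. This is standard dependent rounding (compare [3]). For the ordinary mixing set it evaluates the convex extension of an L$^\natural$-convex function, a connection developed by Yu and Küçükyavuz [10]. We need only the elementary identities
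$$\int_0^1\lceil a-x\rceil\,dx=\int_0^1\lfloor a+x\rfloor\,dx=a,\qquad a\in\mathbb R. \tag{10}$$

**Theorem 7** *For all $b\in\mathbb R^n$ and $u\ge0$, $\operatorname{conv}(X)$ is described by the bounds $0\le w\le1$, $0\le s\le uw$ and $0\le y_t\le1$ for $1\le t\le n$, the inequalities (7)–(8), and*
$$z_t\ge(1-w)\lceil b_t\rceil+w\lceil b_t-u\rceil,\qquad 1\le t\le n, \tag{11}$$
$$z_t-\sum_{i\in S}y_i\ge(1-w)\big(\lceil b_t\rceil-|S|\big),\qquad 1\le t\le n,\quad S\subseteq\{1,\dots,t\}. \tag{12}$$

*Proof.* We first check validity. The family (12) is the linear form of the last inequality in (5). Inequality (11) holds on both $M$ and $K$, as one sees by setting $w=0$ and $w=1$. Now take a point of $M$. If $w=0$, then $H=0$. If $w=1$, then $H(x)\le\lceil s-x\rceil$. By (10), condition (9) holds in both cases, and hence so do (7)–(8).

Conversely, let $(s,z,w)$ satisfy the listed inequalities. It satisfies (5), so by Proposition 4 it is enough to find a balanced stock distribution for it. If $w=0$, then $s=0$, and by (11) a single scenario with $\sigma=W=0$ will do.

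Let $w>0$. For $0\le t\le n$ and $\theta\in[0,1)$, define
$$v_t=\frac{z_t-(1-w)\lceil b_t\rceil}{w},\qquad g(\theta)=\max_{0\le t\le n}\big\{b_t-\lfloor v_t+\theta\rfloor\big\}.$$
Term 0 shows that $g\ge0$. By (11), $v_t\ge\lceil b_t-u\rceil$ for $t\ge1$, so $g\le u$. Each $\lfloor v_t+\theta\rfloor$ varies by at most 1 on $[0,1)$, so the same is true of $g$.

Since $H(x)/w=\max_t\{\lceil b_t-x\rceil-v_t\}$, we have
$$\lceil g(\theta)-x\rceil=\max_{0\le t\le n}\big\{\lceil b_t-x\rceil-\lfloor v_t+\theta\rfloor\big\}=\lceil H(x)/w-\theta\rceil .$$
Integrate over $(x,\theta)\in[0,1)^2$. By (10) and Lemma 6,
$$\int_0^1g(\theta)\,d\theta=\frac1w\int_0^1H(x)\,dx\le\frac sw\le u.$$
By continuity, there is $\tau\in[0,u]$ such that $\sigma(\theta)=\max\{g(\theta),\tau\}$ has integral exactly $s/w$. The step function $\sigma(\theta)$ takes values in $[0,u]$ and varies by at most 1.

With probability $1-w$ take $(\sigma,W)=(0,0)$, and with probability $w$ take $(\sigma(\theta),1)$, where $\theta$ is uniform on $[0,1)$. Then $\mathbb E\,\sigma=s$ and $\mathbb E\,W=w$. Finally, $\lceil b_t-\sigma(\theta)\rceil\le\lfloor v_t+\theta\rfloor$, so (10) gives
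$$\mathbb E\lceil b_t-\sigma\rceil\le(1-w)\lceil b_t\rceil+wv_t=z_t .$$
This is a balanced stock distribution. ∎

**Remark 8** Inequalities (7), (8), (11) and (12) are inequalities (9), (10), (30) and (32) of [4], except that [4] uses only sets $S$ with $t\notin S$. Under its assumption $b_t-b_{t-1}\le1$, the other sets are redundant. Indeed, if $t\in S$, then (12) follows from $w\le1$ and the inequality for $t-1$ and $S\setminus\{t\}$, which for $t=1$ reads $0\ge0$.

## 5 Concluding remarks

The proof shows what each relaxation contributes. The mixing relaxation guarantees enough production on average, so a plan can run short only if another plan has been more than one unit ahead of it from the start. After balancing, this can happen only to a plan that does not pay the fixed charge. The knapsack relaxation guarantees that these plans, when given priority, receive enough production.

The argument is also constructive. The rounding in §4 creates at most $n+2$ scenarios, and each period splits at most one. Every point of $\operatorname{conv}(X)$ is thus written explicitly as a convex combination of at most $2n+2$ points of $X$.

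Only the initial stock carries a variable upper bound here. We do not address the question raised in [4] about the Wagner–Whitin relaxation with such a bound in every period.
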